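# Cooperative Data Exchange with Unknown Has-Sets: Polylogarithmic Overhead per Packet for Long Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative data exchange (CDE), $K$ clients each hold some of $L$ packets of $\ell$ bits, and they broadcast until every client has every packet. The minimum number of transmissions $\alpha^*$ is well understood. However, the codes that attain it assume that the clients know each other's has-sets, and announcing these takes $K$ bits per packet. We show that for long files very little of this knowledge is needed. For fixed $K$ and $L\to\infty$, we give an interactive protocol with shared randomness in which each client initially knows only its own has-set. The protocol always achieves universal recovery and never splits a packet. For all has-sets and all $\ell$, it uses on average at most $\alpha^*+o(L)$ transmissions and $O(\log^2K)$ control bits per packet. We also prove that, when $\ell\ge 8\log(eK)$, every protocol needs $\Omega(\log K)$ extra bits per packet in the worst case, however many rounds it uses. The results are asymptotic in $L$, and we do not quantify the $o(L)$ terms.

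## I. Introduction

When a base station broadcasts a file over a lossy channel, each client is left with a different subset of the packets, called its *has-set*. Clients within range of each other can repair the losses by broadcasting coded packets among themselves. This is the cooperative data exchange (CDE) problem of [1], a special case of communication for omniscience [7]. The least number of transmissions $\alpha^*$, called the *minimum sum-rate*, can be found by randomized [2] and deterministic [3], [4] algorithms, and explicit codes attain it [6]. Ding, Kennedy and Sadeghi [5] proposed to find it by merging clients into coalitions from the bottom up. One of their reasons was that such a method lends itself to decentralized operation.

Decentralized operation faces an obstacle that does not lie in computing the rates. A client initially knows only its own has-set, and to use a coded packet it must know which packets went into it. The usual remedy is to announce all has-sets, which costs $K$ bits per packet. Since $\alpha^*\le L$, this exceeds the cost of the exchange itself once $K$ is larger than the packet length. The universal protocol of Tyagi and Watanabe [8] needs no prior knowledge of the source, but it delivers every client's whole observation, which here includes the has-set. Multi-party set reconciliation [9], [10] avoids listing the sets, but its cost is measured against the total set difference and not against $\alpha^*$. To our knowledge, no published protocol approaches $\alpha^*$ for all has-sets with an overhead that is sublinear in $K$ and independent of the packet length.

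In this paper, we show that the overhead is polylogarithmic. For fixed $K$ and $L\to\infty$, a protocol with shared randomness uses on average at most $\alpha^*+o(L)$ transmissions and $14L\log^2(2K)+o(L)$ control bits (Theorem V.3). For $K\ge3$ and $\ell\ge8\log(eK)$, no protocol has a worst-case overhead below $\frac12\log(K-1)-1$ bits per packet (Theorem VI.1).

The protocol rests on two results. The first is that a short public label can be attached to each packet so that the *numbers* of missing packets with each label already imply all the rate constraints. The labels come from a random bottom-up merging of the clients. The second is that such numbers suffice for coding. There is a schedule in which every sender combines only publicly defined blocks of packets that it has completely recovered, so its transmissions need no header.

Several ingredients are borrowed. The labels use heavy paths [11], uncrossing [12] and hashing against side information [13]. The schedule is a decode-and-forward scheme [14] whose shifted blocks are peeled off as in ZigZag decoding [15]. Its construction is modelled on the characterization of connectivity by convex embeddings [16], [17]. The lower bound is in the spirit of the $\log K$ cost per coordinate of set disjointness in the broadcast model [18].

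## II. System Model and Problem Statement

Let $\mathcal K=\{1,\dots,K\}$, $K\ge2$, be the client set, and let $\mathbf p_1,\dots,\mathbf p_L\in\{0,1\}^\ell$ be the packets. Client $j$ has the has-set $\mathcal H_j\subseteq\{1,\dots,L\}$, and every packet is held by at least one client. Client $j$ knows $K$, $L$, $\ell$, $\mathcal H_j$ and the packets indexed by $\mathcal H_j$. It knows nothing else about the input.

The clients use an error-free broadcast channel and share a random string that is independent of the input. The earlier broadcasts and this string determine who speaks next and when the protocol stops, so silence and timing carry no information. The goal is *universal recovery*: every client outputs all $L$ packets.

In our protocol, a *transmission* is the XOR of some whole packets, and all other broadcast bits are *control bits*. Let $\alpha^*$ be the minimum number of transmissions when the has-sets are public and packets are not split, as given by (2) below. A sequence of protocols, one for each $L$, has *overhead* $\beta$ if on every input the expected number of broadcast bits is at most
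$$\ell\alpha^*+\beta L+o(L).$$
The problem is to make $\beta$ small. Throughout, $K$ and $\ell$ are fixed, $o(\cdot)$ refers to $L\to\infty$ and is uniform over the inputs, and logarithms are to base $2$.

## III. Minimum Sum-Rate

The *holder set* of packet $t$ is $\{j:t\in\mathcal H_j\}$. Let $\mu_{\mathcal H}$ be the empirical distribution of the $L$ holder sets. For any distribution $\mu$ of a nonempty set $A\subseteq\mathcal K$, write
$$f(X)=\Pr(A\cap X\neq\emptyset).$$
For a vector $r$, write $r(X)=\sum_{j\in X}r_j$. Let $\alpha(\mu)$ be the minimum of $r(\mathcal K)$ subject to
$$r(\mathcal K\setminus X)\ge1-f(X)\qquad\text{for all }\emptyset\ne X\subsetneq\mathcal K.\tag{1}$$
These constraints imply $r\ge0$. The function $\alpha(\cdot)$ is continuous, and $\alpha(\mu)\le1$ because each packet can be sent once, uncoded. The minimum sum-rate is [3], [5]
$$\alpha^*=\lceil L\,\alpha(\mu_{\mathcal H})\rceil=\max_{\mathcal W}\Big\lceil\sum_{X\in\mathcal W}\frac{L-|\bigcup_{j\in X}\mathcal H_j|}{|\mathcal W|-1}\Big\rceil,\tag{2}$$
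where $\mathcal W$ ranges over the partitions of $\mathcal K$ into at least two parts.

In the next section we fix $\mu$ and an optimal $r$, and put $\alpha=r(\mathcal K)$ and $\lambda=1-\alpha$. Then (1) reads
$$f(X)\ge\lambda+r(X)\qquad\text{for all }\emptyset\neq X\subseteq\mathcal K.\tag{3}$$

## IV. Labels from Merging Trees

A *labelling* assigns to a packet with holder set $A\sim\mu$ a label $G$ from a finite set, possibly at random. Packets with the same label form a *class*. The *demand* of client $j$ in class $g$ is
$$m^0_{g,j}=\Pr(G=g,\ j\notin A).$$
If only the demands are known, all that can be said about a coalition $X$ is that it lacks at most $\min_{j\in X}m^0_{g,j}$ in class $g$. We therefore look for a labelling such that
$$r(\mathcal K\setminus X)\ge\sum_g\min_{j\in X}m^0_{g,j}\qquad\text{for all }\emptyset\ne X\subsetneq\mathcal K.\tag{4}$$
The choice $G=A$ works, but it can take $K$ bits per packet. Our labels always contain the *owner* $\min A$ of the packet. The owner alone is not enough.

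**Example IV.1.** Let $K=3$, and let the file consist of equal parts $a,b,c$, which are missing at clients $1,2,3$, respectively. Then $r=(\frac16,\frac16,\frac16)$. Labelling by owners gives the classes $a$ and $b\cup c$. Clients 2 and 3 both have demand $\frac13$ in $b\cup c$, so (4) fails for $X=\{2,3\}$: the numbers do not show that the two clients lack different packets. If client 3 points out one half of $b$, which becomes a third class, then (4) holds for every $X$.

A *merging tree* $\mathcal T$ records one way of merging the clients, two coalitions at a time, into $\mathcal K$. At each merge, call the larger coalition *heavy* and the other *light*, breaking ties arbitrarily. A *top* is $\mathcal K$ or a light coalition. Following heavy children down from a top $Y$ gives a chain of coalitions that ends in a single client, the *anchor* of $Y$. Every coalition of $\mathcal T$ lies on exactly one chain. There are $K$ tops. A light coalition has at most half the size of its parent, so each client belongs to at most $\log(2K)$ tops.

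For each top $Y$ we define a *probe*. List $Y$ as $v_0,v_1,\dots$ so that $v_0$ is the anchor and every coalition on the chain is a prefix $Y_i=\{v_0,\dots,v_i\}$. Let
$$F=\lambda+r(Y)-f(Y_0).$$
If $F\le0$, the outcome of the probe is always $v_0$. Otherwise, by (3), there are $k\ge1$ and $p\in(0,1]$ with
$$(1-p)f(Y_{k-1})+pf(Y_k)=f(Y_0)+F.$$
The packet is *marked* with probability $p$. The outcome is the first client among $v_0,\dots,v_k$ that holds the packet, where $v_k$ takes part only if the packet is marked. If there is no such client, the outcome is $v_0$. When the outcome is $v_i$ with $i\ge1$, we say that $v_i$ *claims* the packet. A packet is claimed with probability $F$.

The label $G_{\mathcal T}$ consists of $\mathcal T$, the owner, and the outcomes of all probes of $\mathcal T$. One tree takes care of only its own $2K-1$ coalitions, but a suitable random tree takes care of all subsets.

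**Proposition IV.2.** *There is a distribution $\theta$ on merging trees such that the label $G_{\mathcal T}$, with $\mathcal T\sim\theta$ independent of $A$, satisfies (4).*

*Proof.* For a fixed tree $\mathcal T$ and nonempty $X$, define
$$e_{\mathcal T}(X)=\sum_g\max_{j\in X}\Pr(G_{\mathcal T}=g,\ j\in A)-\lambda-r(X).$$
Condition (4) says that $\sum_{\mathcal T}\theta_{\mathcal T}e_{\mathcal T}(X)\ge0$.

We first show that $e_{\mathcal T}(X)\ge0$ when $X$ is a coalition of $\mathcal T$. Let $X$ be a prefix of the top $Y$. If $F\le0$, choose $j=v_0$ in every class, and use $f(Y_0)\ge\lambda+r(Y)\ge\lambda+r(X)$. If $F>0$, choose $j$ to be the outcome of the probe when it lies in $X$, and $v_0$ otherwise. The chosen client holds the packet with probability $\min\{f(X),\lambda+r(Y)\}$. By (3), this is at least $\lambda+r(X)$.

Next, if $X\cap X'\neq\emptyset$, then
$$e_{\mathcal T}(X\cap X')+e_{\mathcal T}(X\cup X')\le e_{\mathcal T}(X)+e_{\mathcal T}(X').\tag{5}$$
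Indeed, in each class the maximum over $X\cup X'$ is the larger of the maxima over $X$ and $X'$, and the maximum over $X\cap X'$ is at most the smaller.

Suppose that no $\theta$ exists. By the minimax theorem, there are $\epsilon>0$ and a probability vector $y$ on the nonempty sets such that $\sum_Xy_Xe_{\mathcal T}(X)\le-\epsilon$ for all $\mathcal T$. Among these $y$, choose one that maximizes $\sum_Xy_X|X|^2$.

Suppose that two sets in its support intersect and are not nested. Move a small equal weight from them to their intersection and their union. This preserves the inequalities by (5) and increases $\sum_Xy_X|X|^2$, which is impossible. Hence any two sets in the support are nested or disjoint, so all of them are coalitions of a single merging tree $\mathcal T$. For this tree $\sum_Xy_Xe_{\mathcal T}(X)\ge0$, a contradiction. ∎

The clients make the labels public by Algorithm 1. Algorithms 1 and 2 refer to *nominal* counts, which are $L$ times the corresponding probabilities under $\mu$.

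> **Algorithm 1: Label**$(\mu)$
> 1. Using the shared string, give each packet an independent tree $\mathcal T\sim\theta$ and independent marks for the probes of $\mathcal T$.
> 2. Client 1 announces the packets it lacks. Clients $2,\dots,K$ in turn announce the packets they own.
> 3. For each tree $\mathcal T$ and each of its probes with $F>0$, do the following on the packets given to $\mathcal T$.
>    - The anchor broadcasts a random linear hash of its has-set, and another of its has-set restricted to the marked packets.
>    - Clients $v_1,\dots,v_{k-1}$ decode the first hash, and $v_k$ decodes the second. Each searches for a matching set close to its own, the search radius being slightly above the nominal distance.
>    - Clients $v_1,\dots,v_k$ in turn announce the packets they claim.

Define $c(\alpha)=14\,\alpha\log(2K)\log(2K/\alpha)$, with $c(0)=0$. This function is continuous and increasing on $[0,1]$.

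**Proposition IV.3.** *For every $\mu$ and $\epsilon>0$, there are $\kappa>0$ and a choice of hash lengths and search radii with the following properties. If $\mu_{\mathcal H}$ is within total variation distance $\kappa$ of $\mu$, then with probability $1-o(1)$ Algorithm 1 computes all labels correctly using at most $(c(\alpha)+\epsilon)L$ bits. On every input, it uses $O(L)$ bits and computes the owners correctly.*

The proof is in Appendix A. The main point is that $v_1,\dots,v_{k-1}$ are all close to the anchor, so one short hash serves all of them.

## V. Decode-and-Forward Scheduling Method

We now construct a code that depends on the has-sets only through the demands. Each class is divided into $B$ *blocks*. A client that has recovered a whole block can send random XORs of its packets, with coefficients taken from the shared string. The difficulty is that each transmission should be useful to all other clients, although the sender can use only the blocks it has already recovered.

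A *schedule* consists of the following:

- an integer $B$, and blocks $(g,i)$ with $1\le i\le B$ for each class $g$;
- a set of *boundary* indices $i$, whose blocks will be sent uncoded;
- a recovery time $\tau_j(b)\in\mathbb R$ for each client $j$ and block $b$;
- finitely many *slots*, each with a sender $u$, a weight, a time $s$, and at most one *target* block for each client $j\ne u$.

**Proposition V.1.** *Let $m_{g,j}\ge0$ be demands on finitely many classes, with $\min_jm_{g,j}=0$ for every $g$. Suppose that*
$$r(\mathcal K\setminus X)>\sum_g\min_{j\in X}m_{g,j}\qquad\text{for all }\emptyset\ne X\subsetneq\mathcal K.\tag{6}$$
*Then for every $\epsilon>0$ there is a schedule with at most $\epsilon B$ boundary indices such that:*

- *(S1) The slots with sender $u$ have total weight at most $r_u$.*
- *(S2) For each non-boundary block of class $g$ and each client $j$, the slots in which this block is the target of $j$ have total weight $m_{g,j}/B$.*
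- *(S3) If $b$ is the target of $j$ in a slot with sender $u$ and time $s$, then $\tau_u(b)<s<\tau_j(b)$. Moreover, $\tau_j(b')<\tau_j(b)$ whenever $b'$ is the target of another client in that slot.*

We begin with some preparation. By (6), all $r_u$ are positive. For each client $j$, add a *dummy* class in which $j$ has demand $r(\mathcal K\setminus\{j\})-\sum_gm_{g,j}>0$ and all other clients have demand $0$. Now
$$\sum_gm_{g,j}=r(\mathcal K\setminus\{j\})\quad\text{for all }j,\tag{7}$$
and (6) still holds when $|X|\ge2$. Let $n\ge2$ be the number of classes, including the dummies. Let $\Delta$ be the simplex of probability vectors on the classes. Put $D_j=\{g:m_{g,j}>0\}$, and let $\Delta_j$ be the face of $\Delta$ supported on $D_j$.

We give each client a vector $\delta_j\in\Delta_j$, where $\delta_j(g)$ will be its delay in class $g$. Let
$$d(i,j)=\sum_g\big(\delta_i(g)-\delta_j(g)\big)^+$$
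be the total variation distance between $\delta_i$ and $\delta_j$. Fix $\eta\in(0,1)$, and let $\xi$ be uniformly distributed on $\Delta$. Define
$$\gamma_{uj}=\delta_u+\eta\,d(u,j)\,(\xi-\delta_u)\in\Delta.\tag{8}$$
Sender $u$ will serve client $j$ in the class where $j$ lags furthest behind this perturbed delay vector:
$$g_{uj}(\xi)=\arg\max_g\big(\delta_j(g)-\gamma_{uj}(g)\big).\tag{9}$$
If $d(u,j)>0$, the maximizer is almost surely unique, because $\xi(g)-\xi(g')$ has no atoms for $g\ne g'$.

**Lemma V.2.** *For every $\eta\in(0,1)$, there are pairwise distinct vectors $\delta_j\in\Delta_j$ such that*
$$\sum_{u\ne j}r_u\Pr\big(g_{uj}(\xi)=g\big)=m_{g,j}\qquad\text{for all }g\text{ and }j.\tag{10}$$

*Proof.* Given $\delta=(\delta_1,\dots,\delta_K)$, consider the convex function of $y\in\mathbb R^{D_j}$
$$\Phi_j(y;\delta)=\sum_{u\neq j}r_u\,\mathbb E\max_{g\in D_j}\big(y(g)-\gamma_{uj}(g)\big)-\sum_{g\in D_j}m_{g,j}\,y(g).$$

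*Step 1: $\Phi_j$ has a global minimizer in $\Delta_j$.* By (7), adding a constant to all coordinates of $y$ does not change $\Phi_j$. Also,
$$\Phi_j(y;\delta)\ge\sum_{g\in D_j}m_{g,j}\big(\max y-y(g)\big)-r(\mathcal K).$$
So there is a global minimizer $y$ whose coordinates sum to $1$. At any global minimizer, zero is a subgradient. That is,
$$m_{g,j}=\sum_{u\ne j}r_u\,q_{uj}(g)\qquad(g\in D_j),\tag{11}$$
where each $q_{uj}$ is a probability vector on $D_j$. If $d(u,j)>0$, it is the distribution of the maximizer of $y-\gamma_{uj}$ over $D_j$. If $d(u,j)=0$, it is supported on the maximizers of $y-\delta_u$ over $D_j$.

The entries of $y-\gamma_{uj}$ on $D_j$ have a nonnegative sum, so their maximum is nonnegative. By (11), each $g\in D_j$ is a maximizer for some $u$ and $\xi$. Hence $y(g)\ge\gamma_{uj}(g)\ge0$, and $y\in\Delta_j$.

*Step 2: a fixed point.* Kakutani's theorem [19] states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex. Since $\Phi_j$ is jointly continuous and is convex in $y$, the theorem applies to
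$$\delta\mapsto\prod_j\ \arg\min_{y\in\Delta_j}\Phi_j(y;\delta).$$
Let $\delta$ be a fixed point. By Step 1, $\delta_j$ is a global minimizer of $\Phi_j(\cdot;\delta)$, so (11) holds with $y=\delta_j$.

Suppose that $d(u,j)>0$. Almost surely, all entries of $\gamma_{uj}$ are positive. Then $\delta_j-\gamma_{uj}$ is negative outside $D_j$, while its maximum on $D_j$ is nonnegative. So its maximizer over $D_j$ is its maximizer over all classes. Therefore $q_{uj}$, extended by zero, is the distribution of $g_{uj}(\xi)$.

*Step 3: the vectors are distinct.* Let $X$ be a maximal set of clients with the same delay vector, and suppose that $|X|\ge2$. Each class lies outside some $D_j$, so the faces $\Delta_j$ have no common point. Hence $X\ne\mathcal K$.

For $u\notin X$, (8) and (9) show that $g_{uj}$ is the same function for all $j\in X$. So the number
$$a_g=\sum_{u\notin X}r_u\Pr\big(g_{uj}(\xi)=g\big)$$
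does not depend on $j\in X$. By (11), $a_g\le\min_{j\in X}m_{g,j}$. Summing over $g$ gives
$$r(\mathcal K\setminus X)\le\sum_g\min_{j\in X}m_{g,j},$$
which contradicts (6). Thus the vectors are distinct, and (11) becomes (10). ∎

The perturbation in (8) differs from one receiver to another, although they all hear the same transmission. We absorb the differences by indexing the blocks by a grid, with one coordinate for each set of clients.

*Proof of Proposition V.1.* Choose an integer $N\ge\max\{2,2^{K+2}/\epsilon\}$, and apply Lemma V.2 with $\eta=1/(4nN)$. Put
$$\sigma=\eta\min_{i\ne j}d(i,j)>0,\qquad M_0=\lceil1/\sigma\rceil,$$
and choose an integer $M\ge\max\{2M_0,4M_0/\epsilon\}$.

Let $\mathcal S$ be the family of nonempty proper subsets of $\mathcal K$. For $S\in\mathcal S$, let $\omega_S$ be the sum over all classes $g$ of the length of $\{z\in[0,1]:\{j:\delta_j(g)>z\}=S\}$. Then
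$$d(i,j)=\sum_{S:\ i\in S,\ j\notin S}\omega_S.$$
For $x\in\{0,\dots,N\}^{\mathcal S}$, define $\zeta_j(x)=2\eta\sum_{S\ni j}\omega_Sx_S$. Let $\chi_j\in\{0,1\}^{\mathcal S}$ indicate the sets that contain $j$. For $x\in\{0,\dots,N-1\}^{\mathcal S}$ we have
$$\zeta_i(x+\chi_i)-\zeta_i(x+\chi_j)=2\eta\,d(i,j),\tag{12}$$
$$\zeta_j(x+\chi_j)-\zeta_i(x+\chi_i)\ge-2\eta N\,d(i,j).\tag{13}$$

*Blocks.* The blocks of class $g$ are $(g,a,x)$ with $a\in\{0,\dots,M\}$ and $x\in\{0,\dots,N\}^{\mathcal S}$. Thus $B=(M+1)(N+1)^{|\mathcal S|}$. The recovery times are
$$\tau_j(g,a,x)=\sigma a+\delta_j(g)+\zeta_j(x).$$
The index $(a,x)$ is a boundary index if $a\notin[M_0,M-M_0]$ or some $x_S\in\{0,N\}$. The fraction of such indices is at most $2M_0/M+2^{K+1}/N\le\epsilon$.

*Slots.* Fix a sender $u$, an integer $a\in[M_0,M]$ and $x\in\{0,\dots,N-1\}^{\mathcal S}$. Given $\xi$, write $g_j=g_{uj}(\xi)$, and let the target of $j\ne u$ be
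$$b_j=\Big(g_j,\ \ a-\big\lfloor\gamma_{uj}(g_j)/\sigma\big\rfloor,\ \ x+\chi_j\Big).$$
The tuple of targets takes finitely many values. For each value with probability $P>0$, create a slot with sender $u$, weight $r_uP/B$ and time $\sigma a+\zeta_u(x+\chi_u)$.

There are at most $B$ pairs $(a,x)$, which gives (S1). Now fix a non-boundary block of class $g$ and a client $j$. For each $u\ne j$ and each $\xi$ with $g_{uj}(\xi)=g$, exactly one pair $(a,x)$ makes this block the target of $j$. So (S2) follows from (10).

*Timing.* Fix a slot and a value of $\xi$ that produces it. For every client $i$, including $u$, put
$$\pi_i=\max_g\big(\delta_i(g)-\gamma_{ui}(g)\big),\qquad s_i=\sigma a+\pi_i+\zeta_i(x+\chi_i).$$
Since $\gamma_{uu}=\delta_u$, we have $\pi_u=0$, and $s_u$ is the time of the slot. Let $j\ne u$. We prove three inequalities.

First, the definition of $b_j$ gives
$$\tau_j(b_j)\ge s_j.\tag{14}$$

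Second, let $i\neq j$, where $i=u$ is allowed. By (8) and the triangle inequality, $|\gamma_{ui}(g)-\gamma_{uj}(g)|\le\eta\,d(i,j)$ for all $g$. Together with (12), this gives
$$\begin{aligned}\tau_i(b_j)&<\sigma a+\sigma+\delta_i(g_j)-\gamma_{uj}(g_j)+\zeta_i(x+\chi_j)\\&\le s_i+\sigma+\eta\,d(i,j)-2\eta\,d(i,j)\ \le\ s_i.\end{aligned}\tag{15}$$

Third, some entry of $\delta_j-\delta_u$ is at least $d(u,j)/n$, so $\pi_j\ge(1/n-\eta)\,d(u,j)$. By (13),
$$s_j-s_u\ge\big(1/n-\eta-2\eta N\big)\,d(u,j)>0.\tag{16}$$

Hence $\tau_u(b_j)<s_u<s_j\le\tau_j(b_j)$. For $i\notin\{u,j\}$, inequality (15) with $i$ and $j$ exchanged gives $\tau_j(b_i)<s_j\le\tau_j(b_j)$. This is (S3). Finally, delete the dummy classes and all targets that lie in them. ∎

### A. Label-and-Forward Algorithm

Fix $\epsilon>0$. For each distribution $\mu$, fix the following *design*. Take an optimal $r$ and the labelling of Proposition IV.2. Let $\mathcal G$ be the set of all formally possible labels, including those of probability zero. Put $\epsilon'=\epsilon/(2K|\mathcal G|)$, and define
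$$r'_j=r_j+\epsilon/K,\qquad m_{g,j}=\begin{cases}0&\text{if }j\text{ is the owner named in }g,\\ m^0_{g,j}+\epsilon'&\text{otherwise.}\end{cases}$$
By (4), $r'$ and $m$ satisfy (6). Take the schedule that Proposition V.1 gives for them.

Next choose $\kappa(\mu)>0$ so small that Proposition IV.3 applies, that $\kappa(\mu)\le\epsilon'/(4B)$, and that $\alpha(\cdot)$ and $c(\alpha(\cdot))$ change by at most $\epsilon$ within distance $\kappa(\mu)$ of $\mu$. By compactness, finitely many of the open balls with centre $\mu$ and radius $\kappa(\mu)/2$ cover all distributions. The clients agree beforehand on these balls and their designs, which depend only on $K$ and $\epsilon$.

> **Algorithm 2: Label-and-Forward**
> 1. Sample $\lceil\sqrt L\rceil$ packet indices using the shared string. Each client announces which of them it holds. Select the first ball that contains the sample distribution of the holder sets. Let $\mu$ be its centre.
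> 2. Run Label$(\mu)$.
> 3. Using the shared string, put each packet into an independent, uniformly chosen block of its class. Give a slot of weight $y$ exactly $\lceil yL\rceil$ transmissions. For each transmission, choose an independent, uniformly random subset of each target block.
> 4. For each non-boundary block that it does not own, client $j$ collects the subsets chosen when this block was its target. It checks that their incidence vectors, restricted to the packets it lacks, have full column rank over $\mathbb F_2$. Each client announces in one bit whether all its checks succeed. If any check fails, the owners send all packets uncoded and the algorithm stops.
> 5. The owners send the boundary blocks uncoded.
> 6. The slots are run in order of time. Each transmission is the XOR of the packets in its chosen subsets.

**Theorem V.3.** *Fix $K\ge2$. There is a sequence of protocols with shared randomness, one for each $L$, in which each client initially knows only its own has-set, such that for all has-sets and all packets:*

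1. *universal recovery is always achieved;*
2. *every transmission is an XOR of whole packets, and the expected number of transmissions is at most $\alpha^*+o(L)$;*
3. *the expected number of control bits is at most*
$$14\,\alpha^*\log(2K)\log\frac{2KL}{\alpha^*}+o(L)\ \le\ 14\,L\log^2(2K)+o(L).$$

*The first term in item 3 is $0$ if $\alpha^*=0$. The $o(L)$ terms depend only on $K$ and $L$. In particular, the overhead is at most $14\log^2(2K)$ for every $\ell$.*

*Proof.* We first analyse Algorithm 2 for fixed $\epsilon$.

*Recovery.* The owners are always correct, and all clients agree on the blocks because the claims are public. If a check fails, recovery is immediate. Otherwise, we show by induction on time that every slot can be sent and that client $j$ knows block $b$ at time $\tau_j(b)$.

By (S3), the sender of a slot has recovered all its target blocks before the time of the slot. Now consider $j$ and $b$. If $j$ owns $b$, or $b$ is a boundary block, there is nothing to prove. Otherwise, by (S3), every slot in which $b$ is the target of $j$ has been sent before $\tau_j(b)$. Also, $j$ has recovered all other targets of these slots before $\tau_j(b)$. It cancels them, along with the packets of $b$ that it holds. By the check in step 4, the remaining equations determine the packets of $b$ that it lacks.

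*The checks succeed with probability $1-o(1)$.* By Hoeffding's inequality, with probability $1-o(1)$ the sample distribution is so accurate that $\mu_{\mathcal H}$ lies within $\kappa=\kappa(\mu)$ of the selected centre. Condition on such a sample. By Proposition IV.3, the labels are computed correctly with probability $1-o(1)$.

Under the correct labels, the number of packets that $j$ lacks in a given block of class $g$ is a sum of $L$ independent indicators. Its mean is within $\kappa L$ of the nominal count $m^0_{g,j}L/B$. So, with probability $1-o(1)$, it is at most
$$(m^0_{g,j}/B+2\kappa)L\le(m^0_{g,j}+\epsilon'/2)L/B.$$
If the block is not a boundary block and $j$ is not its owner, then by (S2) client $j$ gets at least $(m^0_{g,j}+\epsilon')L/B$ equations for it. A uniformly random binary matrix with $z$ more rows than columns has full column rank with probability at least $1-2^{-z}$. Here $z\ge\epsilon'L/(2B)$, and the number of checks does not depend on $L$.

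*Cost.* With probability $1-o(1)$, step 5 sends at most $2\epsilon L$ packets. By (S1), step 6 sends at most $(\alpha(\mu)+\epsilon)L+O(1)$. Steps 1 and 4 use $o(L)$ control bits, and step 2 uses at most $(c(\alpha(\mu))+\epsilon)L$. On the exceptional event, which has probability $o(1)$, the numbers of transmissions and of control bits are $O(L)$.

We have $\alpha(\mu_{\mathcal H})\le\alpha^*/L\le1$, and $c$ is increasing. So for all $L\ge L_0(K,\epsilon)$, the expected number of transmissions is at most $\alpha^*+5\epsilon L$, and the expected number of control bits is at most $Lc(\alpha^*/L)+3\epsilon L$. Letting $\epsilon\to0$ sufficiently slowly as $L$ grows proves the theorem. ∎

## VI. Complexity

For fixed $\epsilon$, the number of speaking turns in Algorithm 2 is bounded in terms of $K$ and $\epsilon$. The control messages depend on the has-sets and the shared string, but not on the contents or the length of the packets. The next theorem shows that, for packets of at least logarithmic length, the overhead cannot be improved by more than a factor $O(\log K)$. It applies to arbitrary protocols, which may be nonlinear, split packets and use private randomness. Let $h$ be the binary entropy function.

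**Theorem VI.1.** *Let $K\ge3$ and $\ell\ge8\log(eK)$, and put $\varphi=4\log(eK)/\ell$. If a sequence of protocols has overhead $\beta$ and achieves universal recovery with probability $1-o(1)$ on every input, then*
$$\beta\ \ge\ (1-\varphi)\log(K-1)-h(\varphi)\ \ge\ \tfrac12\log(K-1)-1.$$

The proof is in Appendix B. The first bound tends to $\log(K-1)$ as $\ell\to\infty$.

We make no claim of computational efficiency. The designs are obtained from the minimax and fixed-point theorems, and the hashes are decoded by search. The number of blocks in our construction is at least doubly exponential in $K$, so the proof of Theorem V.3 needs very long files.

## VII. Conclusion

With shared randomness and long files, clients that do not know each other's has-sets can exchange their packets at the minimum sum-rate, up to $o(L)$ transmissions and without splitting packets. They need $O(\log^2K)$ control bits per packet in place of $K$. A random merging tree supplies labels under which the demands imply every rate constraint, and a fixed point of delay vectors turns these demands into a code without headers. When $\ell\ge8\log(eK)$, an overhead of $\Omega(\log K)$ is unavoidable in the worst case. We leave open the exact order between $\log K$ and $\log^2K$, and whether the result extends to files whose length is polynomial in $K$.

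## Appendix A: Proof of Proposition IV.3

We use two standard facts. First, for $0<x\le1$, a set of $L'$ packets has at most $2^{L'x\log(e/x)}$ subsets of size at most $xL'$. Such a subset can therefore be announced with $L'x\log(e/x)+O(\log L)$ bits. Second, if a receiver has a list of $Q$ candidates that contains the sender's set, then a random linear hash of $\lceil\log Q\rceil+z$ bits identifies that set except with probability $2^{-z}$. We take $z=\lceil\sqrt L\rceil$.

We first compute the cost at the nominal counts, ignoring $o(L)$ terms. If $\alpha=0$, all these costs are zero, so assume $\alpha>0$.

*Owners.* By (1), client 1 lacks at most a fraction $\alpha$ of the packets, and the other clients own disjoint parts of this fraction. By concavity, step 2 costs at most
$$\alpha\log(e/\alpha)+\alpha\log(eK/\alpha)\le2\alpha\log(eK/\alpha)$$
bits per packet.

*One probe.* Consider a top $Y$ of $\mathcal T$ with $F>0$, and write $\rho=r(Y)\le1$. Fractions and costs here are per packet given to $\mathcal T$. By (3), $f(\{j\})\ge\lambda$ for all $j$. Since $f(Y_0)=\lambda+\rho-F$, it follows that $F\le\rho$ and $f(Y_0)-f(\{v_i\})\le\rho-F$.

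Put $p_i=1$ for $1\le i<k$, and $p_k=p$. A packet that $v_i$ holds and $v_0$ lacks is claimed by some client, provided that it is marked in the case $i=k$. Hence
$$p_i\Pr(v_i\in A,\ v_0\notin A)\le F.$$
Also,
$$\Pr(v_0\in A,\ v_i\notin A)=\Pr(v_i\in A,\ v_0\notin A)+f(Y_0)-f(\{v_i\}).$$
So the set that $v_i$ must decode differs from its own corresponding set in a fraction at most $2F+(\rho-F)\le2\rho$ of the packets.

Each hash therefore needs at most $2\rho\log(e/\rho)$ bits per packet. This also holds when $2\rho>1$, since the bound then exceeds $1$. The claims are fewer than $K$ disjoint sets of total fraction $F$. By concavity, they cost at most $F\log(eK/F)\le\rho\log(eK/\rho)$. The whole probe costs at most $5\rho\log(eK/\rho)$.

*All probes of a tree.* There are $K$ tops, and $\sum_Yr(Y)\le\alpha\log(2K)$. For every $\rho>0$,
$$\rho\log\frac{eK}{\rho}=\rho\log\frac{eK^2}{\alpha}+\rho\log\frac{\alpha}{K\rho}\le\rho\log\frac{eK^2}{\alpha}+\frac\alpha K.$$
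Each packet is given to exactly one tree. So the total cost per packet is at most
$$5\alpha\log(2K)\log\frac{eK^2}{\alpha}+5\alpha+2\alpha\log\frac{eK}{\alpha}.$$
Both $\log(eK^2/\alpha)$ and $\log(eK/\alpha)$ are at most $2\log(2K/\alpha)$, and $\log(2K/\alpha)\ge\log(2K)\ge2$. The total is thus at most $(10+\frac54+2)\,\alpha\log(2K)\log(2K/\alpha)\le c(\alpha)$.

*Actual counts.* The calculation involves finitely many counts, namely group sizes, distances and sizes of announced sets. With correct decoding, each is a sum of $L$ independent indicators whose mean is within $\kappa L$ of its nominal value. By Hoeffding's inequality, all of them are within $2\kappa L$ of their nominal values with probability $1-o(1)$.

Set each search radius to the nominal distance plus $2\kappa L$, and choose the hash lengths accordingly. Then all hashes are decoded correctly with probability $1-o(1)$. The cost bounds are continuous in the counts, so for small enough $\kappa$ and large $L$ the total is at most $(c(\alpha)+\epsilon)L$.

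A client that finds no unique candidate claims nothing. Thus, on every input, the algorithm sends a bounded number of messages of $O(L)$ bits each. Step 2 uses no hashing, so the owners are always correct. ∎

## Appendix B: Proof of Theorem VI.1

Let $k=K-1$, and let client $K$ hold nothing, so that $\alpha^*=L$. Give packet $t$ to a single client $J_t$. The $J_t$ are independent and uniform on $\{1,\dots,k\}$, and we write $J=(J_1,\dots,J_L)$. Let the file $P$ be uniform and independent of $J$. Let $R$ denote all shared and private randomness, and let $T$ be the transcript.

The output of client $K$ is a function of $(R,T)$. By Fano's inequality,
$$H(T\mid R)\ge I(T;P\mid R)\ge\ell L-o(L).\tag{17}$$
Given $R$, the possible transcripts form a prefix-free set. So the expected length of $T$ is at least
$$\begin{aligned}H(T\mid R)&=I(T;P\mid R)+I(T;J\mid P,R)\\&\ge\ell L+L\log k-H(J\mid P,R,T)-o(L).\end{aligned}\tag{18}$$
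It remains to show that $(P,R,T)$ nearly determines $J$. Let
$$q_{t,j}=\Pr(J_t=j\mid P,R,T),\qquad\psi=\frac1L\sum_t\mathbb E\big[1-\max_jq_{t,j}\big].$$

Given $(P,R,T)$, draw $\mathcal H'_1,\dots,\mathcal H'_k$ independently, each from the conditional distribution of the corresponding $\mathcal H_j$. Let $U$ be their union. For each $j$, the tuple $(P,R,T,\mathcal H'_j)$ has the same distribution as $(P,R,T,\mathcal H_j)$. So, almost surely, client $j$ holding the packets of $P$ indexed by $\mathcal H'_j$ would send the bit recorded in $T$ at each of its turns.

By induction over the bits, $T$ is a function of $R$, the sets $\mathcal H'_j$, and the packets indexed by $U$. Therefore
$$H(T\mid R)\le\sum_jH(\mathcal H'_j)+\ell\,\mathbb E|U|\le L\log(ek)+\ell\,\mathbb E|U|,\tag{19}$$
where we used $H(\mathcal H'_j)=L\,h(1/k)\le(L/k)\log(ek)$.

Given $(P,R,T)$, packet $t$ lies outside $U$ with probability $\prod_j(1-q_{t,j})$. Apart from the largest one, the numbers $q_{t,j}$ are at most $\frac12$ and sum to at most $1$. Since $1-q\ge4^{-q}$ on $[0,\frac12]$, the product is at least $\frac14(1-\max_jq_{t,j})$. Hence $\mathbb E|U|\le L(1-\psi/4)$. Comparing (17) with (19) gives
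$$\psi\le\frac{4\log(ek)}{\ell}+o(1).$$

Since $k<K$, we have $\psi\le\varphi\le\frac12$ for large $L$. By Fano's inequality for each $J_t$ and the concavity of $h$,
$$H(J\mid P,R,T)\le L\big(h(\psi)+\psi\log k\big)\le L\big(h(\varphi)+\varphi\log k\big).$$
Substituting this into (18) gives $\beta\ge(1-\varphi)\log k-h(\varphi)$. ∎
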